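# First-Order Trajectory Matching on a Budget: Entropy Production Sets the Worst-Case Cost of the Current Velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-Order Trajectory Matching (FTM) replaces a stochastic system by the ODE of its probability current velocity, at one model evaluation per time step. We determine how many calls to the exact drift this evaluation requires in the worst case, for regular diffusions on a torus with isotropic additive noise and known initial density. Let $\sigma$ be the entropy produced along a trajectory. An explicit estimator with $q$ times polynomially many calls has time-integrated FTM excess risk at most $\mathbb E\log(1+e^\sigma/q)+\epsilon$. Conversely, we realize every law of $\sigma$ on $[0,n]$, up to $O(\log n)$, by systems in dimension $O(n)$ on which no model with $B$ trained bits and $q$ calls goes below $\mathbb E\log(1+e^\sigma/(Bq))-O(\log n)$. These systems can be simulated at polynomial cost. Other velocity fields do not help. On our systems with $\sigma\approx n$, smooth small-step Euler rollouts with polynomially many steps and trained bits need $e^n$ calls, up to polynomial factors, to approximate the final marginal in total variation. If one-way functions secure against circuits exist, a superpolynomial gap persists for drifts computed by small circuits.

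## 1 Introduction

**Overview: The cost of one model evaluation.** Jha, Schorlepp, Geissler, Berman and Peherstorfer [1] learn the probability current velocity of a stochastic system from trajectories and use its flow for ensemble prediction. Their inference bounds [1, Propositions 2 and 3] assume a model that is uniformly close to this velocity, and they measure cost by the number of model evaluations. This leaves open how much computation an accurate model has to contain. We study the question under generous conditions: training is unrestricted, and the model may call the exact drift as a subroutine.

**Simulating forward and looking backward.** Simulating the system takes one drift call per step. The current velocity is the average of the forward and backward drifts, and the backward drift depends on the histories that lead to a state. These can be hard to find once the dynamics have discarded information. Entropy production measures this irreversibility. It is already present in FTM, because its mean is minus the optimal time-integrated loss.

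**Our approach: Excess risk as a function of the budget.** We show that the worst-case excess risk with $q$ drift calls is
$$\mathbb E(\sigma-\log q)_+,$$
up to an additive term that is logarithmic in the size of the problem. The upper bound comes from an estimator that first simulates a future of the current state and then uses that future to weigh candidate histories. For the lower bound, we turn any velocity model into a backward sampler, and we construct systems in which sampling backward means inverting a random table.

**Literature review.**

***Entropy production and importance sampling.*** Reweighting time-reversed trajectories is classical [2, 3]. Jarzynski [4] argued that the number of trajectories needed is exponential in the dissipation. Chatterjee and Diaconis [5] proved a threshold at the exponential of the relative entropy when the log-weight concentrates, and Block and Polyanskiy [6] studied optimal selection among given proposals. These results concern estimators built from proposal samples. Our lower bound covers all adaptive algorithms, including trained ones, and our upper bound controls a velocity field at every budget, also below the threshold. We borrow the Jensen bound for importance resampling (see, e.g., [7]) and defensive mixtures [8].

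***Hardness of scores.*** Cryptographic assumptions make score estimation from samples [9] and posterior sampling [10] hard. Closest to our lower bounds, Montanari and Vu [11] show, under an information–computation conjecture, that a distribution that is easy to sample can have an intractable denoiser. These conditional results do not identify the exponent or a risk–cost curve. The query bounds in [12] treat the score as given, whereas we count the cost of producing it. The gap between generating and evaluating a distribution goes back to [13], the link between relative entropy and inversion appears in [14], and our bounds for random tables are of the type proved in [15]. To our knowledge, no sharp cost of the current velocity was known.

***Validity of probability flows.*** Cont [16] studies when the probability flow exists and reproduces the marginals. Huang, Huang and Lin [17] derive total variation bounds from $L^2$ errors of smooth fields, an idea that we use in Proposition 3. In our examples the flow is regular and exact, and the obstruction is computational.

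**Contributions.** For the regular periodic diffusions of Section 2:

(a) We give a training-free estimator whose FTM excess risk is bounded, at every budget, in terms of the law of the entropy production.

(b) We show that this bound is optimal up to a logarithmic term, for every prescribed law and even among models with polynomially many trained bits.

(c) We show that the same exponential threshold governs the total variation accuracy of smooth small-step rollouts of arbitrary velocity fields, and we give a conditional version for neural networks.

## 2 Setup and problem formulation

**Setup.** Let $\mathbb T=\prod_{i=1}^d\mathbb R/\ell_i\mathbb Z$ have integer side lengths. Densities and volumes refer to the uniform probability measure. Consider
$$\mathrm dX(t)=b(t,X(t))\,\mathrm dt+\sqrt2\,\mathrm dW(t),\qquad t\in[0,T],\quad T\ge1,\tag{1}$$
with marginal densities $\rho(t)$ and current velocity $v=b-\nabla\log\rho$.

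For $K\ge2$, we call the system *$K$-regular* if $d,T,\ell_i\le K$ and if $\log\rho$ and the components of $b$ are $C^4$ in $(t,x)$, with all partial derivatives of orders $0,\dots,4$ bounded by $K$. In particular, $b$ and $v$ are bounded and Lipschitz. Throughout, $C$ denotes an absolute constant that may change from line to line.

The FTM objective is
$$J(u)=\frac1T\,\mathbb E\Big[\int_0^T|u(t,X(t))|^2\,\mathrm dt-2\int_0^Tu(t,X(t))\circ\mathrm dX(t)\Big].$$
By [1], $T(J(u)-J(v))$ equals the *excess risk*
$$\mathcal E(u)=\int_0^T\|u(t,\cdot)-v(t,\cdot)\|_{L^2(\rho(t))}^2\,\mathrm dt,$$
and we use this formula for all measurable $u$. The *entropy production* of a trajectory [3] is
$$\sigma=\int_0^Tb(t,X(t))\circ\mathrm dX(t)+\log\rho(0,X(0))-\log\rho(T,X(T)).\tag{2}$$
It satisfies $\mathbb E\sigma=\mathcal E(0)=-TJ(v)$; see Appendix A.1.

**Problem formulation.** For integers $B,q\ge1$, a *$(B,q)$-model* is a measurable procedure that returns a vector $u(t,x)$ using three resources:

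- A random seed, drawn once and independently of the system.
- A string of $B$ bits, which may be any function of the system and the seed. It represents the trained parameters, so training data and training time are unlimited.
- At most $q$ adaptive calls to $b$ or $\rho(0)$ per evaluation, whatever the bit string and the answers.

All other computation is free. A neural network whose weights occupy $B$ bits is a special case that makes no calls. We seek the smallest excess risk available for given $B$ and $q$.

## 3 The cost of first-order trajectory matching

### 3.1 An estimator for every budget

**Forward and reverse steps.** Let $h=T/N$ and $t_j=jh$. A discrete path consists of a point $x_0$ and increments $\delta_j\in\mathbb R^d$, with $x_j=x_{j-1}+\delta_j$. Write $b_j=b(t_j,x_j)$ and $\xi_j=(\delta_j+hb_j)/\sqrt{2h}$.

A *forward step* from $x_{j-1}$ draws $\delta_j\sim\mathcal N(hb_{j-1},2hI)$. A *reverse step* from $x_j$ draws $\xi_j\sim\mathcal N(0,I)$, so that $x_{j-1}=x_j+hb_j-\sqrt{2h}\,\xi_j$. Neither step needs the score. The weight of a path is
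$$w=\rho(0,x_0)\exp\Big(\sum_{j=1}^N\tfrac12\langle b_{j-1}+b_j,\delta_j\rangle+\tfrac h4\big(|b_N|^2-|b_0|^2\big)\Big).\tag{3}$$

**Weighing histories by looking ahead.** Fix $\eta\in(0,1)$. Set $M=\lceil(1+q/\eta)h^{-2}\rceil$ and $\bar\xi_j=\xi_j\mathbf 1\{|\xi_j|\le h^{-1/8}\}$. For $t\in(t_{j-1},t_j]$, compute $u(t,x)$ as follows.

1. Starting from $x_j=x$, take forward steps until $x_N$.
2. Draw $q$ independent reverse paths from $x_N$ to time $0$. Let $\Theta$ be the sum of their weights.
3. Draw $M$ independent reverse paths from $x_j$ to time $0$. Join each to the path from step 1 and assign it the capped weight
$$g=\eta+\frac{qw}{w+\Theta}.$$
4. Form the $g$-weighted average of $\bar\xi_j/\sqrt{2h}$ over these paths, and project it onto the ball of radius $2K^2$.

**Proposition 1.** *Let $q\ge1$ be an integer and $\epsilon\in(0,1]$. For suitable $h$ and $\eta$ depending only on $K,T,\epsilon$, the estimator makes at most $q(K/\epsilon)^C$ calls per evaluation and satisfies, for every $K$-regular system,*
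$$\mathbb E\,\mathcal E(u)\le\mathbb E\log\big(1+e^\sigma/q\big)+\epsilon.\tag{4}$$

The proof is in Appendix A.2. The expectation on the left is over the seed. The one on the right lies within $\log2$ of $\mathbb E(\sigma-\log q)_+$.

No concentration of $\sigma$ is assumed. Since $\eta\le g\le\eta+q$, the average in step 4 can be estimated reliably even when the histories that dominate $\rho(t,x)$ are out of reach. Looking ahead makes the estimates at different times the drifts of a single backward process. Their errors are therefore controlled by one relative entropy.

### 3.2 A matching lower bound

In the following statements about random systems, probabilities and expectations include the choice of the system.

**Proposition 2.** *For every integer $n\ge C$ and every probability law $\mu$ on $[0,n]$, there is a random $n^C$-regular system in dimension $1003n$, with uniform initial law, such that:*

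*(i) The law of $\sigma$ is within $C\log n$ of $\mu$ in the Wasserstein-1 distance.*

*(ii) For all $B,q\ge1$, every $(B,q)$-model satisfies*
$$\mathbb E\,\mathcal E(u)\ge\mathbb E\log\big(1+e^\sigma/(Bq)\big)-C\log n.\tag{5}$$
*This holds even if only the last $n$ units of time are counted in $\mathcal E$.*

The systems are described in Section 4, and the proof is in Appendix A.4. For $B$ polynomial in $n$, the two propositions determine the whole risk–cost curve on these systems:
$$\inf_{(B,q)\text{-models}}\mathbb E\,\mathcal E(u)=\int(s-\log q)_+\,\mu(\mathrm ds)+O(\log n),\qquad\text{uniformly in }q\ge1.\tag{6}$$
For the upper bound in (6), apply Proposition 1 with $\epsilon=1$ and $\lfloor qn^{-C}\rfloor$ in place of $q$, or take $u=0$ if $q<n^C$.

### 3.3 Rollouts of arbitrary velocity fields

Many velocity fields generate the same marginals, so one might hope that some are much cheaper than $v$. Consider a rollout
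$$\hat x_{j+1}=\hat x_j+h\,u(t_j,\hat x_j),\qquad\hat x_0\sim\rho(0),\qquad h=T/N,$$
with marginals $\hat\rho_j$. We call it *resolved* if each $u(t_j,\cdot)$ is $C^1$, $h\|\nabla u\|\le\frac12$ in operator norm, and $h\nabla u$ is $2^N$-Lipschitz in $x$.

**Accurate rollouts above the threshold.** The estimator of Section 3.1 can be smoothed at polynomial cost.

**Proposition 3.** *Let $\epsilon\in(0,1]$. There is a training-free resolved rollout with at most $(K/\epsilon)^C$ steps and $q(K/\epsilon)^C$ calls in total such that $\mathbb E\max_j\mathrm{TV}(\hat\rho_j,\rho(t_j))\le\epsilon$ for every $K$-regular system with $\mathbb E\log(1+e^\sigma/q)\le(\epsilon/K)^C$.*

**No accurate rollouts below the threshold.** The converse concerns only the final marginal. The field need not match any current or any intermediate marginal.

**Proposition 4.** *On the systems of Proposition 2 with $\mu$ the point mass at $n$, every resolved $N$-step rollout of a $(B,q)$-model satisfies*
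$$\mathbb E\,\mathrm{TV}(\hat\rho_N,\rho(T))\ge1-CN\sqrt{Bq}\,e^{-n/2}-Cn^{-2}.$$

The proofs are in Appendices A.5 and A.6. These systems satisfy the hypothesis of Proposition 3 with $q=e^n(n/\epsilon)^C$; see the remark after Lemma 1. For polynomial $N$ and $B$, the best error therefore drops from nearly one to nearly zero at $e^n$ calls, up to polynomial factors. By comparison, Euler–Maruyama reaches total variation error $1/n$ with $n^C$ calls.

**Neural networks without an oracle.** Call a sequence of fields *efficient* if their Lipschitz constants are at most $2^{\operatorname{poly}(n)}$ and they can be evaluated to $p$ bits by circuits of size $\operatorname{poly}(n,p)$. This includes ReLU and GeLU networks of polynomial size with polynomially bounded weights.

**Proposition 5.** *Suppose that one-way functions secure against polynomial-size circuits exist. Then there are $n^C$-regular systems with efficient drifts and uniform initial laws for which every efficient field has $\mathcal E(u)/\log n\to\infty$. Moreover, every resolved rollout of an efficient field with polynomially many steps has $\mathrm{TV}(\hat\rho_N,\rho(T))\to1$.*

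See Appendix A.7 for the proof.

## 4 Hard instances

**Keys and codewords.** The state is $x=(y,z)$, with fast variables $y\in(\mathbb R/\mathbb Z)^{3n}$ and slow variables $z\in(\mathbb R/\ell\mathbb Z)^k$, where $k=1000n$ and $\ell=n^2$. We write $X=(Y,Z)$. The *cell* of $y$ is the bit string $(\lfloor2y_i\rfloor)_{i\le3n}$.

Let $r=\lceil\log_2n\rceil$. For $0\le i<2^r$, let $s_i$ be the $(i+\frac12)2^{-r}$-quantile of $\mu$, and set $j_i=\lfloor s_i/\log2\rfloor$. The *key* $\kappa(y)$ consists of the first $r$ bits of the cell, which name a block $i$, together with the next $j_i$ bits. For uniform $y$, a key in block $i$ has probability $e^{-\iota}$, where
$$\iota=(r+j_i)\log2.$$
Replacing $\mu$ by its quantiles costs at most $n2^{-r}\le1$ in Wasserstein-1 distance. Hence the law of $\iota$ is within $C\log n$ of $\mu$.

A table $F$ assigns a codeword in $\{\pm1\}^k$ to each key. Unless stated otherwise, its entries are independent and uniform. For a codeword $f$ and $\alpha\in[0,\frac12]$, define the probability density
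$$p_{f,\alpha}(z)=\prod_{i=1}^k\big(1+\alpha f_i\cos(2\pi z_i/\ell)\big).$$

Fix a $C^{20}$ spline $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. The cutoff
$$\chi(y)=\prod_{i=1}^{3n}\psi\big(n^3\operatorname{dist}(y_i,\tfrac12\mathbb Z)\big)$$
vanishes near the faces of the cells. It equals one outside a set of volume $12n^{-2}$.

**The system writes a codeword and then forgets its key.** We prescribe $\rho$ and $v$ with $\partial_t\rho+\nabla\cdot(\rho v)=0$ and set $b=v+\nabla\log\rho$, as in escorted dynamics [18]. Then (1) has marginals $\rho$ and current velocity $v$.

*Stage 1: writing.* On $[0,T_0]$, with $T_0=Ck\ell^2$, let $\alpha=\frac12\psi(t/T_0)\chi(y)$ and $f=F(\kappa(y))$. Set
$$\rho=p_{f,\alpha}(z),\qquad v_y=0,\qquad v_{z_i}=-\frac\ell{2\pi}\,\frac{(\partial_t\alpha)f_i\sin(2\pi z_i/\ell)}{1+\alpha f_i\cos(2\pi z_i/\ell)}.$$
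Denote the density at time $T_0$ by $\rho_*$.

*Stage 2: switching off the drift.* Let $T_1=T_0+\tau$, where $\tau$ is a sufficiently high power of $1/n$. On $[T_0,T_1]$, put $\phi(t)=(t-T_1)\psi((t-T_0)/\tau)$ and
$$\rho=\sum_{l=0}^5\frac{\phi^l}{l!}\Delta^l\rho_*,\qquad\rho v=-\phi'\,\nabla\sum_{l=0}^4\frac{\phi^l}{l!}\Delta^l\rho_*.$$
This stage makes the drift regular in time, and it ends with $\rho(T_1)=\rho_*$.

*Stage 3: forgetting.* On $[T_1,T]$, with $T=T_1+n$, set $b=0$. The fast variables become nearly uniform, while the slow variables retain the codeword.

The first two stages produce $O(1)$ entropy. The third produces about $\iota$, the information content of the lost key, in the spirit of Landauer's principle [19].

**Each unit of loss costs a factor $e$.** Let $\mu$ be the point mass at $n$. Then (6) reads $(n-\log q)_++O(\log n)$. A model with $Bq=e^{o(n)}$ obtains only a vanishing fraction of the improvement of $v$ over the zero field. By the last sentence of Proposition 2, a uniform error $\epsilon<1$, as assumed in the inference bounds of [1], requires $Bq\ge e^{(1-\epsilon^2)n}n^{-C}$.

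**The optimal loss alone does not control the cost.** Let $\mu$ put mass $(\log n)^2/n$ at $n$ and the rest at $0$. Then $\mathbb E\sigma\sim(\log n)^2$. Yet (5) shows that halving the excess risk of the zero field requires $Bq\ge e^{(1/2-o(1))n}$.

## 5 Conclusions and limitations

For regular periodic diffusions, the law of the entropy production determines the worst-case trade-off between FTM excess risk and drift calls, up to a logarithmic term. Regularity and cheap simulation therefore do not guarantee a cheap current velocity. Nor do they guarantee a cheap resolved rollout of any other field that is accurate in total variation.

*Limitations.* (i) The lower bounds concern constructed systems. Structured systems, such as linear ones, can dissipate strongly and still have simple current velocities. We make no claim about the benchmarks in [1]. (ii) We assume a torus and isotropic nondegenerate noise, and we do not optimize polynomial factors. (iii) The rollout lower bounds concern total variation and resolved rollouts on the original state space. They do not cover Wasserstein accuracy, latent variables, or injected noise.

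## References

[1] S. Jha, T. Schorlepp, N. Geissler, J. Berman, B. Peherstorfer. First-order trajectory matching: Fast ensemble predictions of chaotic, turbulent, stochastic systems. arXiv:2606.11138, 2026.

[2] G. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. *Phys. Rev. E* 60, 1999.

[3] U. Seifert. Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Phys. Rev. Lett.* 95, 2005.

[4] C. Jarzynski. Rare events and the convergence of exponentially averaged work values. *Phys. Rev. E* 73, 2006.

[5] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

[6] A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.

[7] C. Cremer, Q. Morris, D. Duvenaud. Reinterpreting importance-weighted autoencoders. *ICLR Workshop*, 2017.

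[8] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37, 1995.

[9] M. J. Song. Cryptographic hardness of score estimation. *NeurIPS*, 2024.

[10] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.

[11] A. Montanari, V. Vu. Computational bottlenecks for denoising diffusions. arXiv:2503.08028, 2025.

[12] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[13] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

[14] S. Vadhan, C. J. Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. *STOC*, 2012.

[15] A. De, L. Trevisan, M. Tulsiani. Time space tradeoffs for attacks against one-way functions and PRGs. *CRYPTO*, 2010.

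[16] R. Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685, 2026.

[17] D. Z. Huang, J. Huang, Z. Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730, 2024.

[18] S. Vaikuntanathan, C. Jarzynski. Escorted free energy simulations: Improving convergence by reducing dissipation. *Phys. Rev. Lett.* 100, 2008.

[19] R. Landauer. Irreversibility and heat generation in the computing process. *IBM J. Res. Dev.* 5, 1961.

[20] U. Haussmann, E. Pardoux. Time reversal of diffusions. *Ann. Probab.* 14, 1986.

[21] K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.

[22] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, J.-H. Jacobsen. Invertible residual networks. *ICML*, 2019.

[23] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28, 1999.

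## A Proofs

### A.1 Standard identities

We write $a\lesssim a'$ for $a\le K^Ca'$. Let $\Pi$ be the projection onto the ball of radius $2K^2$. This ball contains all values of $v$, so applying $\Pi$ does not increase the excess risk.

*Time reversal* [20]. The process $\bar X(s)=X(T-s)$ solves
$$\mathrm d\bar X=(b-2v)(T-s,\bar X)\,\mathrm ds+\sqrt2\,\mathrm d\bar W,\tag{7}$$
where $\bar W$ is a Brownian motion in the filtration of $\bar X$.

*Girsanov's formula.* Two processes with the same initial law, noise $\sqrt2\,\mathrm dW$, and bounded path-dependent drifts $\beta,\beta'$ have relative entropy $\frac14\mathbb E\int|\beta-\beta'|^2\,\mathrm dt$. The expectation is under the first process.

*Entropy production.* The chain rule gives $\sigma=\int v\circ\mathrm dX-\int\partial_t\log\rho\,\mathrm dt$. The continuity equation gives $-\partial_t\log\rho=\nabla\cdot v+\langle v,b-v\rangle$. By (7),
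$$\int v\circ\mathrm dX=-\int\big(\langle v,b-2v\rangle+\nabla\cdot v\big)\,\mathrm dt-\sqrt2\int\langle v,\mathrm d\bar W\rangle.$$
Therefore
$$\sigma=\int|v|^2\,\mathrm dt-\sqrt2\int\langle v,\mathrm d\bar W\rangle,\tag{8}$$
and the same identity holds on subintervals. In particular, $\mathbb E\sigma=\mathcal E(0)$.

### A.2 Proof of Proposition 1

Let $P$ be the law of the discrete path obtained by sampling (1) on the grid, with increments lifted to $\mathbb R^d$. Let $\hat P$ be the law generated by forward steps from $\rho(0)$, and let $\hat\rho$ be its final density. Girsanov's formula and Pinsker's inequality give
$$\mathrm{KL}(P\|\hat P)\lesssim h,\qquad\mathrm{TV}(P,\hat P)\lesssim\sqrt h.\tag{9}$$
The same bounds hold for paths started at any $(t_j,x)$.

Let $\mathsf R_x$ be the law of a complete reverse path from $x_N=x$. The exponential in (3) is the ratio of the forward and reverse Gaussian densities. Hence $\hat P=w\,\mathrm dx_N\,\mathsf R_{x_N}$ and $\mathsf R_x[w]=\hat\rho(x)$.

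Under $P$, the sum $\sum\langle b_{j-1},\delta_j\rangle$ approximates the Itô integral of $b$, and $\frac12\sum\langle b_j-b_{j-1},\delta_j\rangle$ approximates $\int\nabla\cdot b\,\mathrm dt$. Both $L^1$ errors are $\lesssim\sqrt h$, by Taylor's formula and the Itô isometry. Thus
$$\mathbb E\Big|\log\frac w{\rho(T,x_N)}-\sigma\Big|\lesssim\sqrt h.\tag{10}$$

**Step 1: A backward law close to $P$.** Extend $P$ by drawing $\Theta$ from $x_N$ as in the algorithm, conditionally independently of the path. Define a second law $Q$ as follows. The pair $(x_N,\Theta)$ has the same law as under $P$. Given this pair, the path has law $g\,\mathsf R_{x_N}/G$, where $G=\mathsf R_{x_N}[g]$. Then
$$\frac{\mathrm dP}{\mathrm dQ}=\frac{\mathrm dP}{\mathrm d\hat P}\cdot\frac w{g\,\rho(T,x_N)}\cdot G.$$

Exchangeability of $q+1$ independent weights gives $\mathbb E[G\mid x_N]=\eta+q/(q+1)$. Hence $\mathbb E\log G\le\eta$.

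Next, $w/g\le(w+\Theta)/q$, and the conditional mean of $\Theta$ given the path is $q\hat\rho(x_N)$. By Jensen's inequality and $\log(a+c)\le\log(1+a)+(c-1)_+$,
$$\mathbb E\log\frac w{g\,\rho(T,x_N)}\le\mathbb E\log\frac{w/q+\hat\rho(x_N)}{\rho(T,x_N)}\le\mathbb E\log\Big(1+\frac w{q\,\rho(T,x_N)}\Big)+\mathrm{TV}(\hat\rho,\rho(T)).$$
The function $s\mapsto\log(1+e^s/q)$ is 1-Lipschitz. With (9) and (10), we obtain
$$\mathrm{KL}(P\|Q)\le\mathbb E\log(1+e^\sigma/q)+\eta+K^C\sqrt h.\tag{11}$$

**Step 2: From relative entropy to velocity error.** Let $P_j$ and $Q_j$ be the conditional laws of $\xi_j$ given $(\Theta,x_N,\delta_{j+1},\dots,\delta_N)$. The chain rule gives $\mathrm{KL}(P\|Q)=\sum_j\mathbb E_P\mathrm{KL}(P_j\|Q_j)$. Put
$$v_j=v(t_j,x_j),\qquad c_j=Q_j[\bar\xi_j],\qquad U_j=\Pi\big(c_j/\sqrt{2h}\big).$$

By (7) and the Markov property, under the conditioning in $P$ we have $\xi_j=\zeta+\sqrt{2h}\,v_j+e$. Here $\zeta$ is standard Gaussian, $|e|\lesssim\sqrt h$, and the conditional mean of $|e|$ is $\lesssim h$. Truncation changes the mean of $\xi_j$ by at most $hP_j[|\xi_j|^9]\lesssim h$. Hence
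$$\big|P_j[\bar\xi_j]-\sqrt{2h}\,v_j\big|\lesssim h.$$

Let $a=\sqrt{2h}(U_j-v_j)$ and $f=\langle a,\bar\xi_j\rangle$. Then $|a|\lesssim\sqrt h$, and $|f|\le\frac12$ once $h\le K^{-C}$. The variational formula for relative entropy, applied to $\log(1-f)$, gives
$$\mathrm{KL}(P_j\|Q_j)\ge P_j[\log(1-f)]-\log Q_j[1-f]\ge Q_j[f]-P_j[f]-\tfrac12P_j[f^2]-P_j[|f|^3].$$

Since $\Pi$ projects onto a convex set containing $v_j$, we have $\langle a,c_j-\sqrt{2h}\,v_j\rangle\ge|a|^2$. It follows that
$$Q_j[f]-P_j[f]\ge|a|^2-K^Ch^{3/2},\qquad P_j[f^2]\le|a|^2+K^Ch^{3/2},\qquad P_j[|f|^3]\lesssim h^{3/2}.$$
Thus $\mathrm{KL}(P_j\|Q_j)\ge h|U_j-v_j|^2-K^Ch^{3/2}$. Summing over $j$,
$$\sum_jh\,\mathbb E_P|U_j-v_j|^2\le\mathrm{KL}(P\|Q)+K^C\sqrt h.\tag{12}$$

**Step 3: Implementation.** Given $\Theta$ and the future of $x_j$, the law of the past under $Q$ is the reverse law from $x_j$ reweighted by $g$. The algorithm therefore estimates $c_j$ by $\hat c=\sum_ig_i\bar\xi^{(i)}/\sum_ig_i$.

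Let $\bar g\ge\eta$ be the conditional mean of $g_i$. Then
$$\hat c-c_j=\Big(\frac{\sum_ig_i\bar\xi^{(i)}}{M\bar g}-c_j\Big)+\hat c\,\Big(1-\frac{\sum_ig_i}{M\bar g}\Big).$$
The conditional second moment of $g_i/\bar g$ is at most $1+q/\eta$, so $\|\hat c-c_j\|_{L^2}\le2h^{7/8}$. The output is therefore within $2h^{3/8}$ of $U_j$ in $L^2$.

The algorithm draws the future by forward steps rather than from $P$. Since its output is bounded, (9) shows that this changes the risk by $\lesssim\sqrt h$. Using $t_j$ in place of $t$ changes it by $\lesssim h$. Together with (11) and (12), this gives
$$\mathbb E\,\mathcal E(u)\le\mathbb E\log(1+e^\sigma/q)+\eta+K^Ch^{3/8}.$$
Choose $\eta=\epsilon/2$ and $h$ of order $(\epsilon/K)^C$. The number of calls is at most $(N+2)(1+q+M)$, which has the stated form. ∎

### A.3 Three lemmas on the hard instances

From now on, $\kappa$ is the key of $Y(T_1)$ and $e^{-\iota}$ is its probability. Note that $Y(T_1)$ is uniform for every table.

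**Lemma 1.** *For every table $F$, the system is $n^C$-regular, each drift call can be answered by reading one entry of $F$, and $\mathbb Ee^{(\sigma-\iota)/3}\le Cn^{1/3}$.*

*Proof.* The continuity equation in Stages 1 and 2 follows by differentiation. The cutoff $\chi$ removes the jumps of $F(\kappa(y))$. All formulas at $(y,z)$ involve only the entry $F(\kappa(y))$.

Each factor of $p_{f,\alpha}$ lies in $[\frac12,\frac32]$. This gives the derivative bounds in Stage 1, as well as $|\log\rho_*|\le k$ and $|\partial^\beta\rho_*|\le n^C\rho_*$ for $|\beta|\le20$. The heat flow preserves these two inequalities, which settles Stage 3.

In Stage 2 we have $|\phi|\le\tau$ and $|\phi'|\le C$. A sufficiently small inverse polynomial $\tau$ gives $\rho/\rho_*\in[\frac12,2]$ and $\tau\sup|v|^2\le1$. All required derivatives are polynomial in $n$ and $1/\tau$. Just before $T_1$, the density is the degree-five Taylor polynomial of the heat flow, and
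$$\rho b=\frac{(t-T_1)^5}{5!}\nabla\Delta^5\rho_*.$$
The stages therefore join in a $C^4$ fashion.

In Stage 1, $\int\sup|v|^2\,\mathrm dt\le1$ by the choice of $T_0$. By (8), the entropy $\sigma_1$ produced on $[0,T_1]$ satisfies $\mathbb Ee^{\sigma_1}\le e^4$. Since $b=0$ afterwards,
$$\sigma=\sigma_1+\log\rho_*(X(T_1))-\log\rho(T,X(T)).$$

Let $\bar p$ be the mixture of the densities $p_{F(\kappa'),\alpha}$ in which $\kappa'$ has the law of $\kappa$ and $\alpha$ is uniform on $k^{-1}\mathbb Z\cap[0,\frac12]$. We have $|\partial_\alpha\log p_{f,\alpha}|\le2k$ and $|\partial_{z_i}\log p_{f,\alpha}|\le2\pi/\ell$. Keeping one term of the mixture gives
$$\log\rho_*(X(T_1))\le\log\bar p(Z(T))+\iota+\log k+2+D,\qquad D=\frac{2\pi}\ell\sum_i|Z_i(T)-Z_i(T_1)|.$$
The lifted increments in $D$ are independent $\mathcal N(0,2n)$ variables, so $\mathbb Ee^D\le C$. Also, $\mathbb E[\bar p(Z(T))/\rho(T,X(T))]=1$. Hölder's inequality with three factors completes the proof. ∎

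*Remark.* Jensen's inequality now gives
$$\mathbb E(\sigma-\iota)_+\le C\log n.\tag{13}$$
If $\mu$ is the point mass at $n$, then $e^\iota\le2ne^n$. Since $\log(1+a)\le3a^{1/3}$, it follows that $\mathbb E\log(1+e^\sigma/q)\le C(n^2e^n/q)^{1/3}$.

Call a key $\kappa'$ *compatible* with $x=(y,z)$ if $\sum_iF_i(\kappa')\cos(2\pi z_i/\ell)>k/10$. Let $S_F$ be the set of points that are compatible with some key.

**Lemma 2.** *Let $n\ge C$.*

*(a) For every table, $\kappa$ is compatible with $X(T)$ with probability at least $1-13n^{-2}$, and $\operatorname{vol}(S_F)\le e^{-2n}$.*

*(b) For a random table, some key other than $\kappa$ is compatible with $X(T)$ with probability at most $e^{-2n}$.*

*(c) There is a Markov kernel $\Gamma$ from codewords to $\mathbb T$, not depending on $F$, that sends a uniform codeword to a uniform point. Given $F$ and $\kappa$, the law of $X(T)$ has a density with respect to $\Gamma(F(\kappa))$ that is within $e^{-n}$ of one.*

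*Proof.* Condition on a value of $Y(T_1)$ with $\chi=1$. The variables $F_i(\kappa)\cos(2\pi Z_i(T)/\ell)$ are then independent, with mean $\frac14e^{-4\pi^2n/\ell^2}\ge\frac15$. By Hoeffding's inequality, $\kappa$ fails to be compatible with probability at most $e^{-k/200}=e^{-5n}$.

The same bound applies to the compatibility of a fixed key with a uniform point. For a random table it also applies to the compatibility of a key $\kappa'\ne\kappa$ with $X(T)$, because $F(\kappa')$ is independent of $X(T)$ given $\kappa$. There are at most $2^{3n}$ keys, which proves (a) and (b).

To sample from $\Gamma(f)$, draw a uniform $y'$ and then $z\sim p_{f,\chi(y')/2}$. Add $\mathcal N(0,2nI)$ to $z$, and attach an independent uniform $y$. The average of $p_{f,\alpha}$ over $f$ equals one, so uniform codewords give uniform points.

The value $\chi(Y(T_1))$ is independent of the cell. Hence, given $F$ and $\kappa$, the variable $Z(T)$ has exactly the law just described with $f=F(\kappa)$. The increment of $Y$ is independent of these variables, and its density on the torus is within $e^{-n}$ of one. This proves (c). ∎

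The next lemma is known in substance [15]. We include a proof by the repetition argument used in [21].

**Lemma 3.** *Let $F$ be a random table, and let $\kappa$ be independent of $F$ and uniform on a set of $L$ keys. Let $\mathcal A$ be a randomized algorithm that receives $B\ge1$ bits depending on $F$ and reads at most $\Lambda\ge1$ entries. For an independent uniform codeword $f$,*
$$\mathbb P\big(\mathcal A(F(\kappa))=\kappa\big)\le\frac{4B\Lambda}L,\qquad\mathbb P\big(\mathcal A(F(\kappa))=1\big)-\mathbb P\big(\mathcal A(f)=1\big)\le9\sqrt{\frac{B\Lambda}L}.$$

*Proof.* Fix the bit string, and play $m$ rounds with the same table and fresh keys and coins. Condition on the earlier rounds. Each has exposed at most $\Lambda+1$ entries, and the remaining entries are still uniform.

Compare the next round with an ideal round whose input is an independent $f$. If $\kappa$ is unexposed, we obtain the real round by overwriting $F(\kappa)$ with $f$. The two rounds agree unless $\kappa$ was exposed earlier or is read in the ideal round. Since $\kappa$ is independent of the ideal round, the conditional probability of returning $\kappa$ is at most $m(\Lambda+1)/L\le2m\Lambda/L$.

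Let $\pi_\theta(F)$ be the success probability given the table and the bit string $\theta$. We have shown that $\mathbb E\pi_\theta^m\le(2m\Lambda/L)^m$. Therefore
$$\mathbb E\max_\theta\pi_\theta\le\Big(\sum_\theta\mathbb E\pi_\theta^m\Big)^{1/m}\le2^{B/m}\,\frac{2m\Lambda}L.$$
Taking $m=B$ proves the first bound.

For the second, a fair coin selects the input $F(\kappa)$ or $f$, and $\mathcal A$ must guess the coin. The same argument bounds its success probability by $2^{B/m}(\frac12+m\Lambda/L)$. We may assume $\gamma=\sqrt{B\Lambda/L}\le1$. With $m=\lceil B/\gamma\rceil$, the bound is at most $(1+\gamma)(\frac12+2\gamma)\le\frac12+\frac92\gamma$. The difference in the statement is twice the success probability minus one. ∎

### A.4 Proof of Proposition 2

Fix the seed, and replace $u$ by $\Pi u$.

**A backward sampler.** Let $h=n/N$, draw $\vartheta$ uniformly from $(0,h)$, and use the nodes $T-\vartheta-lh$ for $0\le l<N$. Starting at $X(T)$, run a diffusion with noise $\sqrt2\,\mathrm d\bar W$ backward to time $T_1$. Its drift is zero until the first node. Afterwards it is $-2u$, frozen at the most recent node. This sampler reads at most $Nq$ entries of $F$.

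Let $P$ be the joint law of $F$, $\vartheta$ and the true path on $[T_1,T]$. Let $Q$ be the corresponding law with the sampled path. By (7), the true backward drift is $-2v$. Freezing $v$ at the most recent node causes an $L^1$ error $\lesssim\sqrt h$, and the nodes are uniformly distributed on consecutive intervals of length $h$. Girsanov's formula gives
$$\mathrm{KL}(P\|Q)\le\mathbb E\int_{T_1}^T\|u-v\|_{L^2(\rho(t))}^2\,\mathrm dt+n^C\sqrt h.\tag{14}$$
Choose $N$ polynomial in $n$ so that the last term is at most one.

**The sampler rarely finds the key.** Under both laws, adjoin a key $\kappa'$ drawn from the true conditional law of $\kappa$ given $(F,X(T))$, conditionally independently of everything else. This does not change the relative entropy. Let $E_i$ be the event that $\kappa'$ lies in block $i$ and equals the key of the path at time $T_1$.

Under $P$, Lemma 2(a,b) applies to both keys. Except with probability $Cn^{-2}$, each is the unique key compatible with $X(T)$. Hence
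$$P(E_i)\le2^{-r},\qquad\sum_iP(E_i)\ge1-Cn^{-2}.$$

Under $Q$, the triple $(F,\kappa',X(T))$ has the true law, and the sampler has to guess $\kappa'$. By Lemma 2(c), replacing its input by a sample from $\Gamma(F(\kappa'))$ costs at most a factor two. Given block $i$, the key is uniform on $2^{j_i}$ values. Lemma 3 therefore gives
$$Q(E_i)\le\min\{1,\ 8BNq\,2^{-j_i}\}.$$

**Conclusion.** The events $E_i$ and the complement of their union form a partition into at most $2n+1$ sets. By data processing and $j_i\log2\le n$,
$$\mathrm{KL}(P\|Q)\ge\sum_iP(E_i)\log\frac1{Q(E_i)}-\log(2n+1)\ge\mathbb E\big(\iota-\log(Bq)\big)_+-C\log n.\tag{15}$$
Moreover,
$$\log\big(1+e^\sigma/(Bq)\big)\le\log2+\big(\iota-\log(Bq)\big)_++(\sigma-\iota)_+.$$
Together with (13), (14) and (15), this proves (ii).

Finally, apply (14) and (15) with $u=0$ and $B=q=1$. This gives $\mathbb E\sigma\ge\mathbb E\iota-C\log n$. Combined with (13), it yields $\mathbb E|\sigma-\iota|\le C\log n$, which proves (i). ∎

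### A.5 Proof of Proposition 3

Let $u$ be any measurable field with $|u|\le2K^2$. Choose a mesh size $\lambda\le K^{-C}$ with $1/\lambda$ an integer, and let $N=\lceil T\lambda^{-3}\rceil$. For step $j$, draw a time $s$ uniformly from $[t_j,t_{j+1}]$ and write $u=u(s,\cdot)$ and $v=v(s,\cdot)$. This time and the shift below are part of the seed.

**Smoothing with few evaluations.** Take $d+1$ grids of cubes of side $\lambda$. Shift grid $i\in\{0,\dots,d\}$ by $\frac{i\lambda}{d+1}(1,\dots,1)$, and shift all grids by a common uniform vector.

Each coordinate of a point is closer than $\lambda/(2d+2)$ to a face for at most one grid. Hence in some grid the point is at least this far from all faces. Normalizing product cutoffs gives a smooth partition of unity $\varphi_0,\dots,\varphi_d$ in which $\varphi_i$ vanishes near the faces of grid $i$ and $|\nabla^l\varphi_i|\lesssim\lambda^{-l}$ for $l\le2$.

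Let $c_i(x)$ be the center of the cube of grid $i$ that contains $x$. Define
$$A_c(x)=u(c)+\sum_{l=1}^d(x-c)_l\,\frac{u(c+\lambda e_l)-u(c)}\lambda,\qquad\tilde u(x)=\sum_i\varphi_i(x)A_{c_i(x)}(x).$$
One value of $\tilde u$ requires $(d+1)^2$ values of $u$, and $|\nabla^l\tilde u|\lesssim\lambda^{-l}$ for $l\le2$. Since $h\le\lambda^3$, the rollout of $\tilde u$ is resolved.

Let $D(x)$ be the sum of $|u-v|$ over the nodes used at $x$. Taylor's formula gives $|A_c-v|\lesssim\lambda^2+D$ and $|\nabla A_c-\nabla v|\lesssim\lambda+D/\lambda$. Since $\sum_i\varphi_i=1$,
$$|\tilde u-v|+|\nabla(\tilde u-v)|\lesssim\lambda+D/\lambda.\tag{16}$$
Each node is $x$ plus an offset whose law does not depend on $x$. Over such an offset, $\rho$ changes by a bounded factor. Hence the mean of $\int D\rho(t_j)$ over the shift is $\lesssim\|u-v\|_{L^1(\rho(s))}$.

**Error of one step.** The map $\Phi=\mathrm{id}+h\tilde u$ is a diffeomorphism, so
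$$2\,\mathrm{TV}\big(\Phi_\#\rho(t_j),\rho(t_{j+1})\big)=\int\big|\rho(t_{j+1},\Phi(x))\det\nabla\Phi(x)-\rho(t_j,x)\big|\,\mathrm dx.$$
By Taylor's formula and the continuity equation, the integrand is at most
$$\rho(t_j,x)\Big(h\,\big|\nabla\cdot(\tilde u-v)+\langle\tilde u-v,\nabla\log\rho\rangle\big|+K^Ch^2\lambda^{-2}\Big).$$
Pushforwards do not increase total variation, so these errors add. From (16) and the Cauchy–Schwarz inequality,
$$\mathbb E\max_j\mathrm{TV}(\hat\rho_j,\rho(t_j))\lesssim\lambda+\lambda^{-1}\sqrt{\mathbb E\,\mathcal E(u)}.$$
Take $\lambda$ of order $\epsilon K^{-C}$. Take $u$ from Proposition 1, with a sufficiently high power of $\epsilon/K$ as its accuracy parameter. ∎

### A.6 Proof of Proposition 4

**The density of a rollout can be evaluated.** We argue as for invertible residual networks [22]. Every step is a diffeomorphism with a 2-Lipschitz inverse, and $\rho(0)=1$. Hence
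$$\hat\rho_N(x)=\prod_{j<N}\det\big(I+h\nabla u(t_j,x_j)\big)^{-1},$$
where $(x_j)$ is the orbit that ends at $x$.

The point $x_j$ is the fixed point of $x'\mapsto x_{j+1}-hu(t_j,x')$. On $\mathbb R^d$ this map is a $\frac12$-contraction whose range has diameter at most $n^C$. Using $m$ iterations per step, we recover the orbit to accuracy $n^C2^{N-m}$.

Take $m=C(N+\log n)$ and use finite differences with a sufficiently small spacing. Since $h\nabla u$ is $2^N$-Lipschitz, we obtain every Jacobian to accuracy $1/(8dN)$. Each log-determinant then has error at most $1/(2N)$. Thus $\hat\rho_N(x)$ can be computed within a factor two from at most $CnN^2q$ entries of $F$.

**The rollout misses the true marginal.** Let $A$ be the set where this estimate exceeds $n^2$. Then $\operatorname{vol}(A)\le2n^{-2}$, and $\hat\rho_N\le2n^2$ outside $A$.

The key is uniform on $L\ge ne^n/2$ values. Apply Lemma 3 to the algorithm that samples from $\Gamma$ and tests membership in $A$. By Lemma 2(c),
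$$\mathbb E\,\rho(T)(A)\le2n^{-2}+e^{-n}+CN\sqrt{Bq}\,e^{-n/2}.\tag{17}$$
Finally,
$$1-\mathrm{TV}(\hat\rho_N,\rho(T))=\int\min\{\hat\rho_N,\rho(T)\}\le\rho(T)(A)+\rho(T)(S_F^c)+2n^2\operatorname{vol}(S_F).$$
The claim follows from (17) and Lemma 2(a). ∎

### A.7 Proof of Proposition 5

By [23], the assumption yields a polynomial-time map $F:\{0,1\}^{3n}\to\{\pm1\}^k$ whose value at a uniform input is distinguished from a uniform codeword by polynomial-size circuits only with advantage $n^{-\omega(1)}$. Use this map as the table, with the whole cell as the key.

The drift is efficient, because it is given by explicit formulas in one value of $F$. Lemma 1 and Lemma 2(a,c) hold for every table, and their proofs apply to this choice of keys. By Lemma 2(c), polynomial-size circuits distinguish $\rho(T)$ from the uniform law only with advantage $n^{-\omega(1)}$.

For a resolved rollout of an efficient field with polynomially many steps, the density test in Appendix A.6 has polynomial size. Hence $\rho(T)(A)\le2n^{-2}+n^{-\omega(1)}$. This replaces (17) and proves that the total variation distance tends to one.

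For the excess risk, run the sampler of Appendix A.4. Let $E$ be the event that the key of the path at time $T_1$ is compatible with $X(T)$. Lemma 2(a) gives $P(E)\ge1-13n^{-2}$. On the other hand, $Q(E)$ is the acceptance probability of a polynomial-size test applied to $\rho(T)$. On uniform input this test accepts with probability at most $\operatorname{vol}(S_F)\le e^{-2n}$. Hence $Q(E)=n^{-\omega(1)}$, and (14) gives
$$\mathcal E(u)+1\ge P(E)\log\frac1{Q(E)}-\log2=\omega(\log n).$$

It remains to account for finite precision. Apart from their final comparisons, both tests consist of polynomially many operations with Lipschitz constants $2^{\operatorname{poly}(n)}$. Polynomially many bits therefore reduce all rounding and sampling errors below $e^{-n^2}$. The density estimate stays within a factor two. The second test changes only if the sampler's output is this close to a cell face, or if a compatibility sum is this close to its threshold. Both events have exponentially small probability. ∎
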